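# Generalized Independent Component Analysis via an Exchange of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized independent component analysis (ICA) looks for the invertible transformation of a finite alphabet random vector that minimizes the sum of its marginal entropies. Painsky, Rosset and Feder showed that for $n$ bits this problem can be approximated as tightly as desired by a series of linear problems, in $O(n^k2^n)$ operations, where $k$ sets the accuracy. Their proof splits the range of the marginals into regions, poses a constrained problem for each choice of regions, and then argues that the constraints may be dropped. We show that the result follows from a single exchange of two minima, with no regions and no constraints. Our proof covers every finite alphabet, needs no presorted data, and gives an explicit error bound. We also give short proofs of the two theorems behind their exact algorithms, one of them in a stronger form.

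## I. Introduction

Independent Component Analysis (ICA) seeks a representation of a random vector whose components are close to independent. Over a finite alphabet, and with no model for how the vector was generated, any permutation of its words is an admissible representation. Finding the permutation with the least sum of marginal entropies is known as Barlow's problem, or generalized ICA.

The main result of Painsky, Rosset and Feder [1] is that this search can be avoided at an arbitrarily small loss. If the binary entropy is replaced by an upper bound with $k$ linear pieces, the relaxed objective can be minimized over all $(2^n)!$ permutations in $O(n^k2^n)$ operations [1, Sec. III-D]. The result extends to larger alphabets [1, Sec. IV-A], and it underlies the experiments of that paper.

In this work we view each linear piece as an assignment of lengths to letters. The relaxed problem is then a joint minimization over lengths and permutations. If the lengths are chosen first, the best permutation gives the shortest words to the most probable outcomes, and the result follows.

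Section II describes earlier work and the origin of the ideas we use. Section III proves the main result for binary vectors (Theorem 1), followed by Theorems 2 and 1 of [1], on which the exact algorithms rest. Section IV treats larger alphabets. The Appendix shows, as a by-product, that sorting alone also solves the binary problem exactly.

## II. Previous Work

Barlow, Kaushal and Mitchison [2] studied minimum entropy codes in 1989, and Schmidhuber [3] proposed a neural heuristic for finding them. Yeredor [4] considered binary ICA (BICA) under a linear mixing model.

Painsky, Rosset and Feder [1] gave three algorithms for the model-free problem. The first recovers independent bits when they exist, the second is an exact search tree, and the third is the piecewise linear relaxation. To justify the third, they confine each marginal to the region of one linear piece, which yields a hard constrained problem. They solve it without the constraints and test the outcome. A solution that passes is kept as a candidate, and one that fails is shown to do better under another choice of regions. They assume that the piecewise linear bound is supplied and that the coefficients of all the linear problems are sorted beforehand. The same argument appears in their later paper [5], and we know of no other proof of this result. Painsky's thesis [6] collects this line of work and recalls that total correlation is a divergence from a product distribution. For two components, Jevtic, Jennings and Rudolph [7] had shown by majorization that an optimal arrangement can be found among Young tableaux.

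A second line of work reduces concave minimization to linear problems in general. Onn and Rothblum [8] do so exactly, by enumerating the vertices of a zonotope. Magnanti and Stratila [9] replace a concave cost by the lower envelope of finitely many tangents, and Mittal and Schulz [10] give approximation schemes for objectives of low rank.

We use no theorem from these papers, but our ingredients are not new. The sorting step and the count of linear problems come from [1]. Lower envelopes are standard, as in [9]. Treating entropy as a minimum over code lengths inside a double minimization is familiar from Csiszár and Tusnády [11] and from entropy-constrained quantization [12]. Our contribution is to observe that this view removes the constrained problems from the proof and also supplies the error bound.

## III. Generalized Binary Independent Component Analysis

Vectors are underlined, logarithms are to base 2, and $h_b$ is the binary entropy function. Expectations are sums over outcomes of positive probability. As in [1], complexity is measured in operations on real numbers.

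### A. Problem Formulation

Let $\underline X$ have $n$ components over the alphabet $\mathcal A=\{0,\dots,q-1\}$, and let $p_1\le\dots\le p_N$ be the probabilities of its $N=q^n$ words. For a permutation $g$ of $\mathcal A^n$ we write $\underline Y=g(\underline X)$ and

$$F(g)=\sum_{i=1}^n H(Y_i),\qquad F^*=\min_g F(g).$$

The total correlation of $\underline Y$ is $F(g)-H(\underline X)$, so it has the same minimizers as $F$. When $q=2$ we put $\pi_i=P(Y_i=0)$.

We rely on two textbook inequalities. The first is Gibbs' inequality [13, Th. 2.6.3]. For a random letter $Z$ and a distribution $Q$ on $\mathcal A$,

$$H(Z)\le \mathbb E[-\log Q(Z)], \tag{1}$$

with equality if and only if $Q$ is the distribution of $Z$.

To state the second, call any map $\ell:\mathcal A\to\mathbb R$ a *length function*. A tuple $L=(\ell_1,\dots,\ell_n)$ gives the word $\underline y$ the length $L(\underline y)=\sum_i\ell_i(y_i)$. Sort the $N$ word lengths as $L_1\ge\dots\ge L_N$. The rearrangement inequality [14, Th. 368] says that

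$$\min_g \mathbb E\,L(\underline Y)=S(L),\qquad\text{where } S(L)=\sum_{j=1}^N p_jL_j. \tag{2}$$

The minimum is attained by the permutation $g_L$ that sends the $j$th least probable word to the $j$th longest word, with ties broken arbitrarily. Computing $S(L)$ and $g_L$ from scratch takes $O(N\log N)$ operations.

For the rest of this section, $q=2$.

### B. Generalized BICA via an Exchange of Minima

A *$k$-piece bound* is a concave piecewise linear function $\varphi\ge h_b$ on $[0,1]$ that is symmetric about $1/2$ and has at most $k$ pieces on $[0,1/2]$. The relaxed problem is to minimize $\sum_i\varphi(\pi_i)$ over $g$.

This is the relaxed problem of [1]. There the bound is given on $[0,1/2]$ only, because inverting bits brings every $\pi_i$ into that interval, and we have merely reflected it. (If it has decreasing pieces, first cap it at 1. This removes them and tightens the bound.)

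Notice that a line $a\pi_i+b$ equals $\mathbb E\,\ell(Y_i)$ for the length function $\ell(0)=a+b$, $\ell(1)=b$. Reflecting the line amounts to relabeling the two letters.

**Theorem 1.** *Fix $k\ge1$.*

*(a) For every $k$-piece bound $\varphi$, a permutation $g$ that minimizes $\sum_i\varphi(\pi_i)$ can be found with at most $\binom{n+k-1}{n}$ evaluations of $S$. This takes $O(n^k2^n)$ operations, including all sorting.*

*(b) There is an explicit $k$-piece bound for which this permutation satisfies*

$$F^*\le F(g)\le\sum_{i=1}^n\varphi(\pi_i)\le F^*+n\log\left(1+\frac1k\right). \tag{3}$$

**Proof.** (a) Let $\mathcal L$ be the set of length functions of the lines of $\varphi$. A concave piecewise linear function is the minimum of its lines, so by (2),

$$\min_g\sum_i\varphi(\pi_i)=\min_g\,\min_{L\in\mathcal L^n}\mathbb E\,L(\underline Y)=\min_{L\in\mathcal L^n}\,\min_g\,\mathbb E\,L(\underline Y)=\min_{L\in\mathcal L^n}S(L). \tag{4}$$

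If $L$ attains the last minimum then $g_L$ attains the first, since it has $\sum_i\varphi(\pi_i)\le\mathbb E\,L(\underline Y)=S(L)$.

Reordering the $\ell_i$, or relabeling the letters in one of them, does not change the sorted word lengths. Hence $S(L)$ depends only on how often each of the $k$ pieces is used, up to reflection. This leaves $\binom{n+k-1}{n}\le(n+1)^{k-1}$ tuples, each costing $O(n2^n)$ operations.

(b) For $m=1,\dots,k$ let $Q_m=\left(\frac{m}{k+1},\frac{k+1-m}{k+1}\right)$, and let $\varphi$ be the minimum of the $k$ lines with length functions $-\log Q_m$. It is symmetric, and $\varphi\ge h_b$ by (1). Given $\pi\in[0,1]$, choose $m$ with $m-1\le k\pi\le m$. Then $Q_m\ge\frac{k}{k+1}(\pi,1-\pi)$ in both entries, so

$$h_b(\pi)\le\varphi(\pi)\le h_b(\pi)+\log\left(1+\frac1k\right).$$

Sum the left inequality over the bits of $g$, and the right one over the bits of a minimizer of $F$. Since $g$ minimizes the relaxed objective, (3) follows. ∎

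For a given $n$, the error in (3) tends to zero as $k$ grows. The last step of the proof also shows that any bound with $\varphi\le h_b+\delta$ has error at most $n\delta$.

Let us see why the feasibility test of [1] is not needed. Suppose, for example, that $L$ assigns the first line to the second bit, while $g_L$ places $\pi_2$ in the region of another line. The algorithm of [1] detects this and discards the solution, and its proof must show that nothing is lost. By (4), the value $S(L)$ is never below the relaxed optimum, and some $L$ attains that optimum. We may therefore take the smallest $S(L)$ without computing any marginal.

### C. Generalized BICA via a Search Tree

We now turn to exact solutions. Inequality (1) is tight when the lengths come from the true marginals. An optimal permutation should therefore be sorted according to the product of its own marginals. The following theorem makes this precise, and its proof holds for any $q$.

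**Theorem 2.** *Let $g$ minimize $F$. Let $P$ be the distribution of $\underline Y$ and let $Q$ be the product of its marginals. Then $P(\underline u)<P(\underline v)$ implies $Q(\underline u)<Q(\underline v)$.*

**Proof.** Since $P(\underline v)>0$, we have $Q(\underline v)>0$. Suppose that $Q(\underline u)\ge Q(\underline v)$, and let $\underline Y'$ be $\underline Y$ with the words $\underline u$ and $\underline v$ exchanged. The $i$th marginal changes whenever $u_i\ne v_i$. Hence (1), applied to each component, gives

$$\sum_iH(Y_i')<\mathbb E[-\log Q(\underline Y')]=F^*+\bigl(P(\underline v)-P(\underline u)\bigr)\log\frac{Q(\underline v)}{Q(\underline u)}\le F^*,$$

which is impossible. ∎

Suppose that every $\pi_i\le1/2$, and that $\underline u$ is obtained from $\underline v$ by turning zeros into ones. Then $Q(\underline u)\ge Q(\underline v)$, and so $P(\underline u)\ge P(\underline v)$. This is Theorem 2 of [1].

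In particular, listing the words by increasing $P$, with ties broken by increasing number of ones, respects the coordinatewise order. The search tree of [1] runs through all the lists that respect this order, so it contains an optimal solution.

The proof in [1] is also a short exchange argument. The gain here is a stronger conclusion, which constrains every pair of words and not only the comparable ones. We use it in the Appendix.

### D. Generalized BICA When Independent Components Exist

For completeness we prove Theorem 1 of [1]. The method is that of its authors. We only replace their binary search by a scan, which needs no separate treatment of ties.

Assume that some $g$ yields independent bits with $1/2\ge\pi_1\ge\dots\ge\pi_n>0$. Put $r_i=(1-\pi_i)/\pi_i$, so that $1\le r_1\le\dots\le r_n$. The $N$ probabilities are the products $p_1\prod_{i\in T}r_i$ over $T\subseteq\{1,\dots,n\}$. Let $\Lambda_t$ be the sorted list of those with $T\subseteq\{1,\dots,t\}$, counted with multiplicity.

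**Theorem 3.** *Given the sorted probabilities, $\Lambda_{t-1}$ and $p_1r_t$, one can compute $\Lambda_t$ and, if $t<n$, also $p_1r_{t+1}$, in $O(2^t)$ operations.*

**Proof.** Merging $\Lambda_{t-1}$ with $r_t\Lambda_{t-1}$ gives $\Lambda_t$. Every remaining product has a factor $r_i$ with $i>t$, so the least of them is $z=p_1r_{t+1}$. Suppose $\Lambda_t$ has $s$ entries that are at most $z$. Then these entries are $p_1,\dots,p_s$, and $p_{s+1}=z$, while the next entry of $\Lambda_t$ is larger or absent. Scanning the two lists up to their first disagreement therefore finds $z$ within $2^t+1$ steps. ∎

We start from $\Lambda_0=(p_1)$ and $p_1r_1=p_2$, and carry each word along with its probability. This recovers all the $\pi_i$ in $O(2^n)$ operations, and matching $\Lambda_n$ with the sorted input gives a permutation with independent bits. With the initial sort, the cost is $O(n2^n)$.

## IV. Generalized Independent Component Analysis Over Larger Alphabets

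Now let $q$ be arbitrary, and let $P_i$ be the distribution of $Y_i$. Every affine function of $P_i$ has the form $\mathbb E\,\ell(Y_i)$, where $\ell(a)$ is its value at the point mass on $a$. The argument of Section III-B therefore applies, and only the rounding has to be adapted. The affine pieces play the role of the *cells* of [1].

**Theorem 4.** *(a) Let $\varphi$ be a minimum of affine functions on the distributions over $\mathcal A$, of which there are $C$ up to relabeling the letters. A permutation $g$ that minimizes $\sum_i\varphi(P_i)$ can be found with $\binom{n+C-1}{n}$ evaluations of $S$. For fixed $q$ and $C$ this takes $O(n^Cq^n)$ operations.*

*(b) For every $k\ge1$ there is an explicit such $\varphi$ with $C\le\binom{q+k-2}{q-1}$, for which*

$$F^*\le F(g)\le\sum_{i=1}^n\varphi(P_i)\le F^*+n\log\left(1+\frac{q-1}{k}\right).$$

**Proof.** (a) Identity (4) holds with $P_i$ in place of $\pi_i$, and the best $L$ again gives an optimal $g_L$. The value $S(L)$ depends only on how often each of the $C$ classes is used. This leaves $\binom{n+C-1}{n}\le(n+1)^{C-1}$ tuples, each costing $O(nq^n\log q)$ operations.

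(b) Take the length functions $-\log Q$ with $Q(a)=m_a/(k+q-1)$, where the $m_a$ are positive integers with sum $k+q-1$. There are $\binom{q+k-2}{q-1}$ of them, and $\varphi\ge H$ by (1).

Given a distribution $P$, put $m_a=\max\{1,\lceil kP(a)\rceil\}$. Then $m_a\le kP(a)+1$, strictly when $P(a)>0$, so $\sum_am_a\le k+q-1$. Increase $m_0$ until equality holds. The resulting $Q$ satisfies $Q\ge\frac{k}{k+q-1}P$ in every entry. Hence $\varphi(P)\le H(P)+\log\left(1+\frac{q-1}{k}\right)$, and we sum over the components as in Theorem 1. ∎

The binomial coefficient in (b) is the bound on the number of cells in [1], and it is at most $\min\{k^{q-1},q^{k-1}\}$. For $n=2$ and fixed $k$ the total cost is thus $O(q^{2k}\log q)$, which is within the $O(q^{2k+2})$ stated there.

## V. Conclusion

The piecewise linear relaxation of Barlow's problem is a minimum over permutations of a minimum over lengths. Taking the minima in the opposite order turns it into a list of sorting problems. This step replaces the regions, the constrained problems, the case analysis and the feasibility test of the original proof. Rounding the marginals then gives an explicit bound and its error, so the only outside results needed are Gibbs' inequality and the rearrangement inequality.

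The problem is described in [1] as NP hard, without a reduction. We neither use nor prove that assertion.

## Appendix

Before pruning, the search tree of [1] has at least $\binom{n}{\lfloor n/2\rfloor}!$ leaves, because the words with $\lfloor n/2\rfloor$ ones may be listed in any order. This number is doubly exponential in $n$. Theorem 2 gives a much shorter list of candidates. The determinant argument below is the classical way of bounding the weights of a threshold function [15], and the reduction to finitely many linear problems is in the spirit of [8].

**Theorem 5.** *Let $q=2$. There is a vector $\underline w\in\{0,1,\dots,n!\}^n$ such that $g_L$ minimizes $F$ for $L(\underline y)=-\underline w\cdot\underline y$. Hence the binary problem can be solved exactly in $2^{O(n^2\log n)}$ operations.*

**Proof.** Take a minimizer of $F$ with all $\pi_i\le1/2$, and let $P$ and $Q$ be as in Theorem 2. Consider the system

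$$\underline w\ge0,\qquad \underline w\cdot(\underline v-\underline u)\ge1\quad\text{whenever }P(\underline u)<P(\underline v). \tag{5}$$

By Theorem 2, it is solved by a large multiple of the vector with entries $\log\frac{1-\pi_i}{\pi_i}$. Here any $\pi_i=0$ is first replaced by a small positive number, which preserves the finitely many strict inequalities $Q(\underline u)<Q(\underline v)$.

The solutions form a nonempty polyhedron in the nonnegative orthant, so there is a vertex $\underline w'$. It satisfies $B\underline w'=\underline b$, where $B$ is a nonsingular $n\times n$ matrix with entries in $\{0,\pm1\}$ and $\underline b\in\{0,1\}^n$. By Cramer's rule, $\underline w=|\det B|\,\underline w'$ has integer entries between $0$ and $n!$. It solves (5) because $|\det B|\ge1$.

By (5), $P$ is nondecreasing along any list of the words in which $\underline w\cdot\underline y$ is nondecreasing. Thus $g_L(\underline X)$ has distribution $P$, and $g_L$ is optimal. It remains to compute $F(g_L)$ for each of the $(n!+1)^n$ vectors, at $O(n2^n)$ operations each, and keep the best. ∎
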